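# A Direct Proof of the Subdifferential Formula for Multiband Control Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Apkarian and Noll's method for multiband synthesis rests on a formula for the Clarke subdifferential of a maximum of band restricted closed-loop norms at a stabilizing static controller. We derive this formula from the definition of the subdifferential, using one inequality that compares two controllers. No subdifferential calculus is needed, and the set of peak frequencies may be infinite. We then examine the companion assertion that limits of barrier minima are critical for the pole constrained program. A third-order example shows that it fails as stated. We prove it when the poles on the boundary line are simple and some direction moves all of them to the left to first order.

**Keywords:** multiband synthesis, $H_\infty$ norm, Clarke subdifferential, static output feedback, barrier function.

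## 1 Introduction

Multiband design asks for a stabilizing controller $K$ which makes

$$f(K)=\max_{i=1,\dots,N}\ \max_{\omega\in I_i}\ \overline\sigma\big(T^i(K,j\omega)\big) \tag{1}$$

small, where $T^i$ is a closed-loop channel and $I_i$ is its frequency band. Apkarian and Noll [4] add one more channel to enforce stability, and minimize the resulting maximum by nonsmooth descent. Their search directions come from an explicit description of its Clarke subdifferential [4, Theorem 5.1]. Our purpose is to give a short, complete proof of that theorem.

In [4] the proof is left to the rule for finite maxima and to related results such as [2, 3]. That route has several layers. One computes the subdifferential of the largest singular value, passes to the $H_\infty$ norm on a function space, differentiates the closed-loop map into that space, and applies a chain rule and a maximum rule. Clarke regularity is needed to make the last two rules equalities. Zheng, Pai and Tang [13, Lemma 5.2 and Appendix B.2] give a detailed proof of this type for one channel on the whole axis, with an arbitrary peak set. It uses a theorem on weak\*-closed convex hulls of subdifferentials.

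The closest work to ours is that of Apkarian, Dao and Noll [1, Proposition 2]. They write the norm as a maximum over frequencies and pairs of unit vectors to show that it is lower-$C^1$, but take the subgradient formula from [2]. One could also obtain the formula from such a representation, by differentiating the closed loop and invoking the theorem of Danskin and Clarke on maxima of smooth functions [8, 6].

We keep the unit vectors, but need neither the differentiation nor the general theorem. The difference of two closed loops factors exactly, and this yields inequality (7) below. That one inequality gives Lipschitz continuity and both bounds on the Clarke directional derivative. The remaining tools are finite-dimensional compactness and separation, the Cauchy–Schwarz inequality and the spectral theorem.

The ingredients are classical. The factorization is a standard identity for linear fractional maps, taking limits of maximizers is Danskin's idea [8], and the passage from rank-one to trace-one matrices is familiar from eigenvalue optimization [12]. What we contribute is their combination into a short proof.

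Section 2 fixes the setting, and section 3 contains the proof. Section 4 applies the formula to the convergence statement for the barrier method, [4, Lemma 3], which turns out to need an additional hypothesis.

### Notation

Real matrices carry the scalar product $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$ and the norm $\|X\|_F$. We write $X^H$ for the conjugate transpose, $\overline\sigma$ for the largest singular value, and $|\cdot|$ for the Euclidean norm. If $F$ is Lipschitz near $K$, its Clarke directional derivative and subdifferential [7] are defined by

$$F^\circ(K;H)=\limsup_{L\to K,\ t\downarrow0}\frac{F(L+tH)-F(L)}{t},\qquad \partial F(K)=\{G:\langle G,H\rangle\le F^\circ(K;H)\text{ for all }H\}.$$

We call $K$ a critical point of $F$ if $0\in\partial F(K)$.

## 2 The multiband setting

Let $(A,B,C)$ be the plant and $K\in\mathbb R^{m_2\times p_2}$ a static controller. For $\alpha\le0$, let $\mathcal D^\alpha$ be the set of $K$ for which $A+BKC-\alpha I$ is Hurwitz. Thus $\mathcal D=\mathcal D^0$ is the set of stabilizing controllers.

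Channel $i$ consists of a nonempty closed subset $I_i$ of the compact interval $[0,\infty]$ and a real system

$$\dot x=A^ix+B_1^iw+B_2^iu,\qquad z=C_1^ix+D_{11}^iw+D_{12}^iu,\qquad y=C_2^ix+D_{21}^iw .$$

Close the loop by $u=Ky+r$, with an auxiliary input $r$, and put $\mathcal A^i(K)=A^i+B_2^iKC_2^i$. The transfer matrices $w\to z$, $r\to z$ and $w\to y$ are

$$\begin{bmatrix}T^i(K,s)&G^i_{12}(K,s)\\ G^i_{21}(K,s)&\star\end{bmatrix}
=\begin{bmatrix}C_1^i+D_{12}^iKC_2^i\\ C_2^i\end{bmatrix}\big(sI-\mathcal A^i(K)\big)^{-1}\begin{bmatrix}B_1^i+B_2^iKD_{21}^i&B_2^i\end{bmatrix}+\begin{bmatrix}D_{11}^i+D_{12}^iKD_{21}^i&D_{12}^i\\ D_{21}^i&\star\end{bmatrix}.$$

We assume that $\mathcal A^1(K),\dots,\mathcal A^N(K)$ are Hurwitz for $K\in\mathcal D$, as happens when each channel is the plant with stable filters attached. Remark 3.3 covers realizations with hidden unstable modes.

For $\mu>0$ and $K\in\mathcal D^\alpha$, define

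$$h_\alpha(K)=\big\|\big((s+\alpha)I-A-BKC\big)^{-1}\big\|_\infty,\qquad f_{\mu,\alpha}(K)=\max\{f(K),\mu h_\alpha(K)\}. \tag{2}$$

For $\alpha=0$ this is the penalty function $f_\mu$ of [4], and for $\alpha<0$ it is the barrier function. The term $\mu h_\alpha$ is the norm of a channel $N+1$ with band $[0,\infty]$, no feedthrough, and

$$\big(A^{N+1},B_1^{N+1},B_2^{N+1},C_1^{N+1},C_2^{N+1}\big)=(A-\alpha I,\ I,\ B,\ \mu I,\ C).$$

Note that the factor $\mu$ is part of the realization, so it appears in $G_{12}^{N+1}$ as well as in $T^{N+1}$.

**Lemma 1** *For every channel and any two controllers $L,M$,*

$$T^i(L,s)-T^i(M,s)=G^i_{12}(L,s)\,(L-M)\,G^i_{21}(M,s). \tag{3}$$

**Proof.** The feedback $u=My$ gives $z=T^i(M)w$ and $y=G^i_{21}(M)w$. The same feedback can be written as $u=Ly+r$ with $r=(M-L)y$. Hence also $z=T^i(L)w+G^i_{12}(L)(M-L)G^i_{21}(M)w$. Compare the two expressions for $z$. □

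## 3 Subdifferential of the penalty and barrier functions

Let $F$ be any of the functions $f$, $h_\alpha$, $f_{\mu,\alpha}$. Each has the form (1) for a finite family of channels. The set of active pairs at $K$ is

$$\Omega(K)=\{(i,\omega):\ \omega\in I_i,\ \overline\sigma(T^i(K,j\omega))=F(K)\}.$$

For an active pair, let the columns of $Q^i_\omega$ be an orthonormal basis of the eigenspace of $T^i(K,j\omega)T^i(K,j\omega)^H$ for its largest eigenvalue $F(K)^2$.

Let $\mathbb B$ be the set of families $Y=(Y^i_\omega)_{(i,\omega)\in\Omega(K)}$ of Hermitian positive semidefinite matrices with finitely many nonzero members and $\sum\operatorname{Tr}Y^i_\omega=1$. The size of $Y^i_\omega$ is the number of columns of $Q^i_\omega$.

**Theorem 3.1** *Let $\mathcal A^i(K)$ be Hurwitz for each channel of $F$, and let $F(K)>0$. Then $F$ is Lipschitz near $K$, and $\partial F(K)$ is the compact convex set $\{\Phi_Y:Y\in\mathbb B\}$, where*

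$$\Phi_Y=F(K)^{-1}\sum_{(i,\omega)\in\Omega(K)}\operatorname{Re}\Big\{G^i_{21}(K,j\omega)\,T^i(K,j\omega)^H\,Q^i_\omega Y^i_\omega (Q^i_\omega)^H\,G^i_{12}(K,j\omega)\Big\}^T. \tag{4}$$

Since $h_\alpha>0$, both hypotheses hold for $f_\mu$ at every $K\in\mathcal D$, and for $f_{\mu,\alpha}$ at every $K\in\mathcal D^\alpha$. These two cases, with $\Omega(K)$ finite, make up [4, Theorem 5.1].

**Proof.** 1) *The comparison inequality.* Let $Z$ be the compact set of all $\zeta=(i,\omega,a,b)$, where $\omega\in I_i$ and $a,b$ are complex unit vectors in the output and input spaces of $T^i$. Put

$$\varphi_\zeta(L)=\operatorname{Re}\,a^HT^i(L,j\omega)\,b, \tag{5}$$

$$\Gamma_\zeta(L,M)=\operatorname{Re}\big\{G^i_{21}(M,j\omega)\,b\,a^H\,G^i_{12}(L,j\omega)\big\}^T. \tag{6}$$

Here $L,M$ range over a closed ball about $K$ on which all $\mathcal A^i$ remain Hurwitz. Both expressions are jointly continuous in $(\zeta,L,M)$. This includes $\omega=\infty$, where the resolvents tend to zero uniformly on the ball.

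We have $F(L)=\max_{\zeta\in Z}\varphi_\zeta(L)$. Write $Z(L)$ for the set of maximizers. By (3), $\varphi_\zeta(L)-\varphi_\zeta(M)=\langle\Gamma_\zeta(L,M),L-M\rangle$, and therefore

$$F(L)-F(M)\ \ge\ \langle\Gamma_\zeta(L,M),\,L-M\rangle\qquad\text{for every }\zeta\in Z(M). \tag{7}$$

Since $\Gamma$ is bounded and $L,M$ can be exchanged, $F$ is Lipschitz on the ball.

2) *The directional derivative.* Consider the compact set $S=\{\Gamma_\zeta(K,K):\zeta\in Z(K)\}$, and fix $H$. Take $M=K$ and $L=K+tH$ in (7), divide by $t$, and let $t\downarrow0$. This gives $F^\circ(K;H)\ge\langle G,H\rangle$ for every $G\in S$.

Conversely, choose $L_n\to K$ and $t_n\downarrow0$ realizing the upper limit $F^\circ(K;H)$. Put $M_n=L_n+t_nH$ and pick $\zeta_n\in Z(M_n)$. Along a subsequence $\zeta_n\to\zeta$, and $\zeta\in Z(K)$ because $\varphi_\zeta(K)=\lim F(M_n)=F(K)$. By (7),

$$\frac{F(M_n)-F(L_n)}{t_n}\le\langle\Gamma_{\zeta_n}(L_n,M_n),H\rangle\longrightarrow\langle\Gamma_\zeta(K,K),H\rangle .$$

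Thus $F^\circ(K;H)=\max_{G\in S}\langle G,H\rangle$ for all $H$. A point outside the compact convex set $\operatorname{conv}S$ is strictly separated from it by some $H$, so

$$\partial F(K)=\operatorname{conv}\{\Gamma_\zeta(K,K):\zeta\in Z(K)\}. \tag{8}$$

3) *The maximizers.* For $\zeta\in Z$ and $T=T^i(K,j\omega)$,

$$\varphi_\zeta(K)=\operatorname{Re}\,(T^Ha)^Hb\ \le\ |T^Ha|\ \le\ \overline\sigma(T)\ \le\ F(K).$$

Equality holds throughout exactly when $(i,\omega)$ is active, $a=Q^i_\omega\xi$ for a unit vector $\xi$, and $b=T^Ha/F(K)$. Substituting in (6), we see that $S$ consists of the $\Phi_Y$ for which $Y$ has a single nonzero member, of the form $\xi\xi^H$ with $|\xi|=1$. By the spectral theorem, applied to each member of a family in $\mathbb B$, these special families have convex hull $\mathbb B$. As $\Phi_Y$ is real-linear in $Y$, we get $\operatorname{conv}S=\{\Phi_Y:Y\in\mathbb B\}$. ■

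**Remark 3.2** Band edges, infinite frequency, multiple singular values and ties between channels need no separate treatment, since all are points of $Z$. Step 2 also shows that the ordinary directional derivative exists and equals $F^\circ(K;H)$. Clarke regularity is thus a by-product of the proof.

**Remark 3.3** The standing hypothesis in [4] is phrased as smoothness of $K\mapsto T^i(K)\in RH_\infty$ on $\mathcal D$. This also admits performance channels with unstable modes that cancel in $T^i$. For such a channel, replace (6) by

$$\langle\Gamma_\zeta(L,M),H\rangle=\int_0^1\operatorname{Re}\,a^H\big[(T^i)'\big(M+t(L-M)\big)H\big](j\omega)\,b\ dt .$$

By the smoothness hypothesis, $\varphi$ and $\Gamma$ are jointly continuous and (7) holds. By (3), $(T^i)'(K)H=G^i_{12}(K)HG^i_{21}(K)$ away from the eigenvalues of $\mathcal A^i(K)$. So $\Gamma_\zeta(K,K)$ is still given by (6), with removable singularities of the product filled in. With the same convention in (4), the proof is unchanged.

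## 4 Limits of barrier minima

Fix $\alpha<0$. The barrier function is meant to solve the program

$$\text{minimize } f(K)\quad\text{subject to } K\in\overline{\mathcal D^\alpha}, \tag{9}$$

which we consider without structural constraints on $K$. As in [4], a point $K_*$ is critical for (9) if $-G$ belongs to the Clarke normal cone of $\overline{\mathcal D^\alpha}$ at $K_*$ for some $G\in\partial f(K_*)$.

Lemma 3 of [4] concerns local minima of $f_{\mu,\alpha}$ which are critical neither for $f$ nor for $h_\alpha$. It asserts that an accumulation point $K_*$ of such minima, as $\mu\to0$, is critical for (9), provided the smallest singular value of $(\alpha+j\omega)I-A-BK_*C$ is minimized at only finitely many $\omega$.

### 4.1 A counterexample

A root locus may touch a vertical line without crossing it. Two intervals of admissible gains then share an endpoint, as discussed in [5]. We use this with $\alpha=-1$, a scalar gain $k$, and

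$$A=\begin{bmatrix}-2&0&0\\0&-1&1\\0&-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&1&0\end{bmatrix}.$$

The transfer function is $P(s)=\frac1{s+2}+\frac1{(s+1)^2+1}$. The characteristic polynomial of $A+BkC+I$ is

$$\lambda^3+(1-k)\lambda^2+(1-k)\lambda+(1-2k).$$

Since $(1-k)^2-(1-2k)=k^2$, the Routh–Hurwitz test gives $\mathcal D^{\alpha}=(-\infty,\tfrac12)\setminus\{0\}$. So $0$ is interior to $\overline{\mathcal D^\alpha}$, and the normal cone there is $\{0\}$.

Take one performance channel, with $A^1=A$, $B^1_1=B^1_2=B$, $C^1_1=C^1_2=C$, no feedthrough, and $I_1=[0,1]$. Then $T^1=G^1_{12}=G^1_{21}=P/(1-kP)$. On the band,

$$\operatorname{Re}P(j\omega)=\frac2{4+\omega^2}+\frac{2-\omega^2}{4+\omega^4}>0 .$$

Hence, for $k$ near $0$, the modulus $|T^1|=|1/P-k|^{-1}$ is strictly increasing in $k$ at every frequency of the band, and so is $f$. Moreover $\operatorname{Re}T^1>0$ there, and (4) becomes

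$$\Phi_Y=f(k)\sum_\omega Y^1_\omega\operatorname{Re}T^1(k,j\omega)>0 .$$

Thus no $k$ near $0$ is critical for $f$. In particular, **$0$ is not critical for (9)**.

On $(0,\frac12)$ the function $h_\alpha$ is semialgebraic. It tends to $\infty$ as $k\downarrow0$, because $-1+j$ is an eigenvalue of $A$. A semialgebraic function on $(0,\frac12)$ is $C^1$, with derivative of constant sign, on some interval $(0,\varepsilon)$ [9, Chapters 3 and 7]. Hence $h_\alpha'<0$ on such an interval.

For small $k>0$, set $\mu(k)=f(k)/h_\alpha(k)$. The strictly increasing function $f$ and the strictly decreasing function $\mu(k)h_\alpha$ cross at $k$. So $k$ is a strict local minimum of $f_{\mu(k),\alpha}$, and it is critical neither for $f$ nor for $h_\alpha$. As $k\downarrow0$, we have $\mu(k)\downarrow0$. At the limit $k=0$, the smallest singular value of $(-1+j\omega)I-A$ vanishes exactly at $\omega=\pm1$.

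All hypotheses of [4, Lemma 3] therefore hold, while its conclusion fails. The gap is in step 4 of its proof, where an inclusion between limits of subdifferentials is transferred to the cones they generate. That transfer can fail when the subgradients tend to zero.

### 4.2 Convergence under a constraint qualification

We use two standard facts.

- The Clarke subdifferential of a locally Lipschitz function is locally bounded and has closed graph [7, Propositions 2.1.2 and 2.1.5].
- An algebraically simple eigenvalue $\lambda$ of $A+BKC$ depends smoothly on $K$. Its right and left eigenvectors $a,b$ satisfy $b^Ha\ne0$, and its derivative in direction $H$ is $b^HBHCa/b^Ha$ [11, Section 6.3].

**Proposition 4.1** *Let $K_n\in\mathcal D^\alpha$ be critical points, for instance local minima, of $f_{\mu_n,\alpha}$, with $\mu_n\to0$ and $K_n\to K_*$. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_q$ of $A+BK_*C$ on the line $\operatorname{Re}s=\alpha$, if any, are algebraically simple. Put $g_l=\nabla\operatorname{Re}\lambda_l(K_*)$, and suppose that some $H$ satisfies $\langle g_l,H\rangle<0$ for all $l$. Then $K_*$ is critical for (9).*

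**Proof.** 1) We have $K_*\in\overline{\mathcal D^\alpha}\subset\mathcal D$, so $f$ is Lipschitz near $K_*$ by (7). If $f(K_*)=0$, then $K_*$ minimizes $f$ and $0\in\partial f(K_*)$. Assume $f(K_*)>0$.

If $q=0$, then $h_\alpha$ is bounded near $K_*$, so $f_{\mu_n,\alpha}=f$ near $K_n$ for large $n$. Hence $0\in\partial f(K_n)$, and in the limit $0\in\partial f(K_*)$. We may therefore assume $q\ge1$, in which case $h_n=h_\alpha(K_n)\to\infty$.

2) Put $A_n=A+BK_nC$ and $R(s)=(sI-A_n)^{-1}$. Let $(\omega,a,b)$ be any maximizer in (5) for $F=h_\alpha$ at $K_n$. The frequency $\omega$ is finite. With $s_0=\alpha+j\omega$, we have

$$R(s_0)b=h_na,\qquad a^HR(s_0)=h_nb^H. \tag{10}$$

The corresponding matrix (6) is therefore $h_n^2W$, where $W=\operatorname{Re}\{Cab^HB\}^T$.

By the maximum principle, $\psi(s)=a^HR(s)b$ satisfies $\operatorname{Re}\psi(s)\le h_n=\psi(s_0)$ on $\operatorname{Re}s\ge\alpha$. Differentiating along the boundary line and to the right of it shows that $\psi'(s_0)$ is real and nonpositive. As $\psi'(s_0)=-h_n^2\,b^Ha$, we obtain $b^Ha\ge0$. (This sign condition is familiar from the theory of pseudospectra [10].)

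By (10), the vectors $(s_0I-A_n)a$ and $b^H(s_0I-A_n)$ have norm $1/h_n$. So for any choice of maximizers the triples $(s_0,a,b)$ stay bounded as $n\to\infty$. Each cluster point consists of some $\lambda_l$ and unit right and left eigenvectors with $b^Ha\ge0$. Since $\lambda_l$ is simple, this product is a positive number $c_l$ depending only on $l$, and the corresponding limit of $W$ is $c_lg_l$. The distance from $W$ to $\{c_1g_1,\dots,c_qg_q\}$ thus tends to zero, uniformly over the maximizers.

3) Apply (8) to $0\in\partial f_{\mu_n,\alpha}(K_n)$, group the terms of the performance channels, and rescale. This gives

$$0=t_nG_n+(1-t_n)E_n,\qquad t_n\in[0,1],\quad G_n\in\partial f(K_n),$$

where $E_n$ is a convex combination of matrices $W$ from step 2. Along a subsequence we obtain $0=tG+(1-t)E$, with $G\in\partial f(K_*)$ and $E\in\operatorname{conv}\{c_lg_l\}$. Since $\langle E,H\rangle<0$, we have $E\neq0$ and hence $t>0$. So $-G$ is a nonnegative combination of the $g_l$.

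Finally, $\operatorname{Re}\lambda_l(K)\le\alpha=\operatorname{Re}\lambda_l(K_*)$ for $K\in\overline{\mathcal D^\alpha}$ near $K_*$. Each $g_l$ therefore has nonpositive scalar product with every tangent vector, and so lies in the Clarke normal cone. That cone is convex, so it contains $-G$. □

In the example of section 4.1 the boundary eigenvalues are simple, but their derivatives at $k=0$ are $\mp j/2$, so that $g_l=0$. The hypothesis on $H$ thus cannot be dropped.

## 5 Conclusion

At a stabilizing static controller, the multiband subdifferential formula follows from the comparison inequality (7) and finite-dimensional linear algebra, with no assumption on the number of peak frequencies. Limits of barrier minima need not be critical for the pole constrained program. They are critical when the boundary poles are simple and can all be moved to the left to first order.

## References

[1] P. Apkarian, M. N. Dao, and D. Noll, *Parametric robust structured control design*, IEEE Trans. Automat. Control, 60 (2015); arXiv:1405.4202.

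[2] P. Apkarian and D. Noll, *Nonsmooth $H_\infty$ synthesis*, IEEE Trans. Automat. Control, 51 (2006), pp. 71–86.

[3] P. Apkarian and D. Noll, *Nonsmooth optimization for multidisk $H_\infty$ synthesis*, European J. Control, 12 (2006), pp. 229–244.

[4] P. Apkarian and D. Noll, *Nonsmooth optimization for multiband frequency domain control design*, preprint, www.math.univ-toulouse.fr/~noll/PAPERS/mbhinf.pdf. A journal version appeared in Automatica, 43 (2007). All statements and numbers cited here refer to the preprint.

[5] J. Bu, A. Mesbahi, and M. Mesbahi, *On topological properties of the set of stabilizing feedback gains*, arXiv:1904.08451.

[6] F. H. Clarke, *Generalized gradients and applications*, Trans. Amer. Math. Soc., 205 (1975), pp. 247–262.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[8] J. M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math., 14 (1966), pp. 641–664.

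[9] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[10] N. Guglielmi and M. L. Overton, *Fast algorithms for the approximation of the pseudospectral abscissa and pseudospectral radius of a matrix*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1166–1192.

[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[12] M. L. Overton, *Large-scale optimization of eigenvalues*, SIAM J. Optim., 2 (1992), pp. 88–120.

[13] Y. Zheng, C.-F. Pai, and Y. Tang, *Benign nonconvex landscapes in optimal and robust control, Part I: Global optimality*, arXiv:2312.15332.
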